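\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\it Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Two-Modular Convolution of Binary Functions\\ by Circuits of Size $O(2^n n^{1+\eps})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-modular Fourier transform (TMFT) of Hong, Viterbo and Belfiore converts the convolution of two functions $\F_2^n\to\R$, where $\R$ is a commutative ring of characteristic $2$, into matrix products. Their algorithm uses on the order of $3^n$ additions. Fast subset convolution computes the convolution with $O(2^nn^2)$ ring operations, and recent circuits for Kronecker powers lower this to $O(2^nn^{3/2+\eps})$. Building on those circuits, we obtain arithmetic circuits of size $O(2^nn^{1+\eps})$ for every fixed $\eps>0$. The main step computes a graded form of the transform, and its inverse, with $O(n^\eps)$ additions per spectral coefficient. More generally, we obtain circuits of size $O(N(\log N)^{1+\eps})$ for convolution on every Abelian group of order $N$ and bounded exponent, over every commutative ring that contains a field.
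\end{abstract}

\begin{IEEEkeywords}
Two-modular Fourier transform, group ring, subset convolution, linear circuits, Reed--Muller codes
\end{IEEEkeywords}

\section{Introduction}

A Fourier transform speeds up convolution when it is cheap to compute and its spectra are cheap to multiply. For the group $G=(\F_2^n,+)$, the Hadamard transform has both properties as long as $2$ is invertible in the ring of values. It gives the classical bound of $O(2^nn)$ operations.

In characteristic $2$ the Hadamard matrix has rank one, and the group ring contains nilpotent elements. For this case Hong, Viterbo and Belfiore \cite{HVB} introduced the {\em two-modular Fourier transform} (TMFT), whose coefficients are matrices of orders $1,2,\ldots,2^n$. They proved an inversion formula and a convolution theorem, and computed the transform and its inverse with $\Theta(3^n)$ additions. Their count does not include the matrix products in the convolution theorem.

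These products are subset convolutions. Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK} compute a subset convolution with $O(2^nn^2)$ ring operations. They split each input by degree and apply a Kronecker power of a $2\times2$ matrix to each of the $n+1$ parts.

In 2026, work of OpenAI reduced the cost of one Kronecker power to $O(2^nn^{1/2+\eps})$ over every field; see Tomar \cite[Th.~E(a)]{Tomar}. Substituting this into \cite{BHKK} gives $O(2^nn^{3/2+\eps})$ ring operations, the best earlier bound that we know in characteristic $2$. Tomar \cite[Prop.~5.15]{Tomar} records the corresponding gain for packed words over $\F_2$. A single power leaves little room for further gain. Assuming a theorem from another OpenAI preprint, it needs $\Omega(2^n\sqrt n)$ linear gates \cite[Th.~E(b)]{Tomar}.

In this paper we show that most of the $n+1$ parts are much cheaper to transform than a general vector. This leads to the following result.

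\begin{theorem}\label{th:main}
Fix $\eps>0$ and an integer $q\ge2$.
\begin{enumerate}
\item[(a)] Let $\R$ be a commutative ring of characteristic $2$. The convolution of two functions $\F_2^n\to\R$ has a circuit with $O(2^nn^{1+\eps})$ additions and multiplications in $\R$. So does the coefficientwise product of two TMFT spectra, when each matrix is represented by its first row.
\item[(b)] Let $\R$ be a commutative ring containing a field $K$, and allow constants from $K$. Convolution on any Abelian group of order $N\ge2$ and exponent at most $q$ has a circuit of size $O(N(\log N)^{1+\eps})$. So does multiplication in
\begin{equation}\label{eq:A}
\mathcal A=\R[x_1,\ldots,x_n]/(x_1^{q_1},\ldots,x_n^{q_n}),\qquad 2\le q_i\le q,\qquad N=q_1\cdots q_n .
\end{equation}
\end{enumerate}
The implied constants depend only on $\eps$ and $q$. \done
\end{theorem}

Taking all $q_i=2$ in (\ref{eq:A}) gives subset convolution. The bounds count gates, and we make no claim about the time needed to construct the circuits.

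The idea is as follows. Suppose the degree of a monomial is at distance $d$ from the average degree. Divide the variables into blocks of about $(n/d)^2\log n$ each. Then the monomial has an unlikely degree in some block. All the other blocks can be transformed almost for free, because the data occupy few positions. It remains to compute a sum of many transforms, each acting on a different block. Our main lemma shows that this sum costs little more than one of its terms.

Several ingredients come from earlier work. The graded transform and its convolution theorem are those of \cite{BHKK}, written for general $q_i$. Treating central and extreme degrees separately is familiar from the non-rigidity of the Hadamard matrix \cite{AW}. We use a pair of low-rank matrices in different characteristics, of the kind constructed in \cite{FW,BBR,Alon,Grolmusz}. The idea of using such a pair to save work in a Fourier circuit is from \cite{OpenAI}. Using registers that already carry information is the idea of catalytic computation \cite{BCKLS}, which was combined with matching vectors in \cite{HPR}.

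The closest techniques are Alman's acceleration of sparse maps on large batches and the sharing of changes of basis due to Kartal and Alman. We follow the account of these in Ye \cite[Secs.~14.3 and 15]{Ye}, where they are used in characteristic zero. Here we need characteristic $2$, dense maps, and a batch small enough to fit inside a single input. We prove the required statement directly.

Section~\ref{sec:back} fixes the cost model and relates the TMFT to the algebra (\ref{eq:A}). Sections~\ref{sec:gt}--\ref{sec:conv} describe the graded transform, its inverse and its convolution theorem. Section~\ref{sec:compl} contains the new algorithm and the proof of Theorem~\ref{th:main}. Two auxiliary lemmas are proved in the Appendix.

\section{Background}\label{sec:back}

\subsection{Cost model}

A {\em linear circuit} over a field $K$ is a sequence of gates $\alpha u+\beta v$, where $\alpha,\beta\in K$ and $u,v$ are inputs or earlier gates. We write $L(T)$ for the least number of gates that compute a matrix $T$. The same circuit applies $T$ over any commutative ring containing $K$. For $K=\F_2$ it uses additions only.

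We use the following standard facts \cite{BCS}.
\begin{itemize}
\item Permutations are free. A {\em monomial} matrix, meaning a permutation matrix times an invertible diagonal matrix, costs at most one gate per row.
\item A Kronecker product of $n$ square matrices of bounded order costs $O(n)$ gates per row, by applying one factor at a time.
\item For an $m\times m'$ matrix $T$, we have $L(T^\top)=O(L(T)+m+m')$.
\item A circuit over a field extension $K'/K$ of bounded degree can be simulated over $K$ with a constant factor in size, by expanding in a basis. The same holds for arithmetic in $\R\otimes_KK'$ and $\R$.
\end{itemize}

We quote one recent result. It is unconditional, and \cite{Tomar} derives it from the OpenAI circuits mentioned above.

\begin{theorem}\label{th:kron}
(\cite[Th.~E(a)]{Tomar}). Let $K$ be any field, let $q\ge2$, and let $A$ be a $q\times q$ matrix over $K$. For every $\eps>0$ and $N=q^n$,
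\[
L(A^{\otimes n})\le C_{q,\eps}\,N(1+\log N)^{1/2+\eps},
\]
where $C_{q,\eps}$ depends only on $q$ and $\eps$. \done
\end{theorem}

\subsection{The TMFT and truncated polynomials}\label{sec:tmft}

Let $\R$ have characteristic $2$. For $\mathbf b\in\F_2^k$ put
\[
E_{\mathbf b}=\bigotimes_{i=1}^k\begin{pmatrix}1&b_i\\0&1\end{pmatrix}.
\]
The $k$-th TMFT coefficient of $f:\F_2^n\to\R$ is $\sum_g f(g)E_{\tau_k(g)}$, for a certain surjective homomorphism $\tau_k:\F_2^n\to\F_2^k$ \cite{HVB}.

Let $x_i=E_{\mathbf e_i}-I$, where $\mathbf e_i$ is the $i$-th unit vector. These matrices commute and square to zero, and $E_{\mathbf b}=\prod_i(1+x_i)^{b_i}$. The first row of $\prod_i x_i^{a_i}$ is the unit vector at position $\ba$. Hence the $k$-th TMFT coefficient is an element of $\R[x_1,\ldots,x_k]/(x_1^2,\ldots,x_k^2)$, and its first row lists its coefficients. The products in the convolution theorem of \cite{HVB} are therefore products in algebras of the form (\ref{eq:A}).

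Other groups lead to the same algebras.

\begin{lemma}\label{lem:group}
Let $G$ be an Abelian group of order $N$ and exponent at most $q$, and let $\R$ contain a field $K$. After an extension of $K$ of degree bounded in terms of $q$, the ring $\R[G]$ is isomorphic to a product of copies of one algebra (\ref{eq:A}), possibly with no variables. The isomorphism and its inverse cost $O(N\log N)$ gates. \done
\end{lemma}

{\em Proof}: Let $p$ be the characteristic of $K$. Write $G=G_p\times G'$, where $G_p$ is the Sylow $p$-subgroup, taken to be trivial if $p=0$. Adjoin to $K$ the values of the characters of $G'$. The ordinary Fourier transform on $G'$ gives $\R[G]\cong\R[G_p]^{|G'|}$.

Write $G_p$ as a product of cyclic groups with generators $g_i$ of orders $q_i$. Each $q_i$ is a power of $p$, so $X^{q_i}-1=(X-1)^{q_i}$. Thus $x_i=g_i-1$ identifies $\R[G_p]$ with (\ref{eq:A}). Both changes of basis are Kronecker products of matrices of order at most $q$. \done

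\section{The Graded Transform}\label{sec:gt}

Let $\X=\prod_{i=1}^n\{0,\ldots,q_i-1\}$. The {\em degree} of $\ba\in\X$ is $|\ba|=\sum_ia_i$. Its maximum is $W=\sum_i(q_i-1)$ and its average is $W/2$. We identify $P\in\mathcal A$ with the polynomial $\sum_{\ba\in\X}P_\ba x^\ba$ and with its vector of coefficients. Let $\Pi_k$ be the projection onto the monomials of degree $k$, so that $\Pi_k=0$ for $k>W$.

Fix distinct elements $\omega_0,\ldots,\omega_{q-1}\in K$, extending $K$ if necessary. Put
\[
V_i=(\omega_c^{\,a})_{0\le c,a<q_i},\qquad V=V_1\otimes\cdots\otimes V_n .
\]
The matrix $V$ is invertible and evaluates a polynomial on a grid. In the binary case we take $K=\F_2$, $\omega_0=0$ and $\omega_1=1$.

\begin{definition}
({\bf Graded transform}). The spectrum of $P\in\mathcal A$ is the vector $\hat P$ of $N$ polynomials in $\R[z]$ given by
\[
\hat P_\bc(z)=P(z\omega_{c_1},\ldots,z\omega_{c_n}),\qquad \bc\in\X .
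\]
Equivalently, $\hat P=\sum_{k=0}^W z^k\,V\Pi_kP$. \done
\end{definition}

\begin{example}\label{ex:two}
For two binary variables,
\[
\hat P_{00}=P_{00},\quad \hat P_{10}=P_{00}+P_{10}z,\quad \hat P_{01}=P_{00}+P_{01}z,\quad
\hat P_{11}=P_{00}+(P_{10}+P_{01})z+P_{11}z^2 .
\]
This is the ranked transform of \cite{BHKK}, applied to the first row of a TMFT coefficient. \done
\end{example}

\section{The Inverse Graded Transform}\label{sec:inv}

A product of two spectra need not be a spectrum. We therefore define the inverse on all vectors of polynomials.

\begin{definition}
For $F=\sum_kz^kF_k$ with $F_k\in\R^\X$, put
\begin{equation}\label{eq:psi}
\Psi(F)=\sum_{k=0}^W\Pi_kV^{-1}F_k .
\end{equation}
\done
\end{definition}

\begin{theorem}
({\bf Inversion}). For all $P\in\mathcal A$, we have $\Psi(\hat P)=P$. \done
\end{theorem}

{\em Proof}: The left side is $\sum_k\Pi_kV^{-1}V\Pi_kP=\sum_k\Pi_kP$. \done

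\section{The Convolution Property}\label{sec:conv}

\begin{theorem}\label{th:conv}
({\bf Convolution Theorem}; \cite{BHKK} for $q=2$). The product of $P$ and $Q$ in $\mathcal A$ is $\Psi(\hat P\odot\hat Q)$, where $\odot$ denotes entrywise multiplication in $\R[z]$. \done
\end{theorem}

{\em Proof}: Expand $PQ$ as a polynomial, without truncating. A monomial $x^{\mathbf e}$ contributes to $\hat P\odot\hat Q$ its vector of values on the grid, multiplied by $z^{|\mathbf e|}$. The matrix $V^{-1}$ maps this vector to the remainder of $x^{\mathbf e}$ modulo the polynomials $\prod_{c<q_i}(x_i-\omega_c)$, $i=1,\ldots,n$.

If $e_i<q_i$ for all $i$, the remainder is $x^{\mathbf e}$ and $\Pi_{|\mathbf e|}$ keeps it. Otherwise the remainder has degree less than $|\mathbf e|$ and $\Pi_{|\mathbf e|}$ removes it. This is exactly the truncation that defines $\mathcal A$. \done

\begin{example}
In Example~\ref{ex:two}, take $P=Q=x_1+x_2$ in characteristic $2$. Then $\hat P\odot\hat Q=z^2(0,1,1,0)$. Interpolation gives $x_1+x_2$, which $\Pi_2$ removes. Indeed $(x_1+x_2)^2=0$ in $\mathcal A$. \done
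\end{example}

\section{Implementation and Complexity}\label{sec:compl}

In this section $V_i$ may be any invertible $q_i\times q_i$ matrix over $K$, subject to $V_i=V_{i'}$ whenever $q_i=q_{i'}$. As before, $V=\bigotimes_iV_i$. We fix an integer $D\ge2$. All implied constants, including those in exponents, depend only on $q$ and $D$. We may assume that $n$ is large.

Put $\ell=3$ if $K$ has characteristic $2$, and $\ell=2$ otherwise. After an extension of degree at most four, $K$ has at least $16$ elements and contains a primitive $\ell$-th root of unity. The field $\F_\ell$ serves only to label positions in arrays. All gates are over $K$.

\subsection{Three tools}

\begin{lemma}\label{lem:perm}
Let the additive group $\Gamma=\F_\ell^m$, $m\ge1$, act on a finite set $\Omega$. Every fixed element of $K[\Gamma]$ can be applied to a vector in $K^\Omega$ with $O(|\Omega|\,m^{1/2+1/D})$ gates. \done
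\end{lemma}

{\em Proof}: Each orbit can be identified with a quotient $\F_\ell^{m'}$ of $\Gamma$, where $m'\le m$. On this orbit the operator is convolution with a fixed function. It is thus the product of a Fourier transform, a diagonal matrix and an inverse Fourier transform. Both transforms are Kronecker powers of $\ell\times\ell$ matrices, so Theorem~\ref{th:kron} applies. \done

\begin{lemma}\label{lem:factor}
Each $V_i\otimes I_\ell$ is a product of $O(1)$ matrices, each of which is monomial or has the form $I_{q_i}\otimes C$ with $C$ an $\ell\times\ell$ circulant matrix. \done
\end{lemma}

{\em Proof}: See Appendix~\ref{app:factor}. \done

\begin{lemma}\label{lem:match}
There are an integer $h=n^{o(1)}$, column vectors $u_j,v_j\in\F_\ell^h$ for $j=1,\ldots,n$, and an $n\times n$ matrix $M$ over $K$ of rank at most $h$, such that:
\begin{enumerate}
\item $v_j^\top u_j=1$ and $M_{jj}=1$ for all $j$;
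\item if $i\ne j$ and $M_{ij}\neq0$, then $v_i^\top u_j=v_j^\top u_i=0$. \done
\end{enumerate}
\end{lemma}

{\em Proof}: See Appendix~\ref{app:match}. \done

\subsection{Merging transforms on different blocks}

Consider $r$ disjoint blocks of coordinates, each of size at most $B$, where $r,B\le n$. Let $\X_j$ be the set of digit strings on block $j$, and put $\mathcal Z=\X_1\times\cdots\times\X_r$. We write its elements as $(\ba_1,\ldots,\ba_r)$. Let $V^{(j)}$ apply the matrices $V_i$ on the coordinates of block $j$ and the identity elsewhere.

Suppose we are given sets $\Lambda_j\subseteq\X_j$ with
\begin{equation}\label{eq:thin}
|\Lambda_j|\le|\X_j|/r .
\end{equation}
The {\em merging problem} is to compute
\begin{equation}\label{eq:merge}
(f_1,\ldots,f_r)\longmapsto\sum_{j=1}^rV^{(j)}f_j ,
\end{equation}
where $f_j\in K^{\mathcal Z}$ vanishes unless $\ba_j\in\Lambda_j$. There are at most $|\mathcal Z|$ inputs in total, but each of the $r$ terms may have full support. The next lemma avoids forming these terms separately.

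\begin{lemma}\label{lem:merge}
({\bf Merging}). There is an integer $J\ge1$ with $\log_2J\le2^{D+2}rhB$ such that $J$ independent instances of (\ref{eq:merge}) can be computed with
\[
J\,|\mathcal Z|\,\sqrt B\;n^{1/D+o(1)}
\]
gates. \done
\end{lemma}

{\em Proof}: We label the instances by the contents of some registers. We then factor every $V^{(j)}$ into operations on these registers, and carry out the $r$ factorizations together.

\medskip
{\em 1) Labeling the instances.}
Let $t=\lceil r^{1/D}\rceil$ and take the complete $t$-ary tree of depth $D$. Its nodes are the words $w$ of length at most $D$ over $\{1,\ldots,t\}$. Since $t^s\le2^sr$ for $s\le D$, there are at most $2^{D+1}r$ nodes. Identify the blocks with distinct leaves $j=j_1\cdots j_D$.

Give each node $w$ a register $y_w\in\F_\ell^{h\times B}$. Let $Y$ be the vector space of all register contents, and put $J=|Y|$. The bound on $\log_2 J$ follows from $\ell\le4$. Index the instances by $Y$, and put
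\[
\Omega=\mathcal Z\times Y,\qquad \Omega_j=\{(\ba_1,\ldots,\ba_r,y)\in\Omega:\ \ba_j\in\Lambda_j\}.
\]
We regard $K^{\Omega_j}$ as a subspace of $K^\Omega$. By (\ref{eq:thin}),
\begin{equation}\label{eq:vol}
\sum_j|\Omega_j|\le|\Omega| .
\end{equation}
The task is to compute $\sum_j(V^{(j)}\otimes I_Y)f_j$ for $f_j\in K^{\Omega_j}$.

Call the row vector $v_j^\top y_w\in\F_\ell^B$ the {\em $j$-view} of register $w$. Since $\F_\ell^h=\langle u_j\rangle\oplus\ker v_j^\top$, a register splits into its $j$-view and a remainder with columns in $\ker v_j^\top$. Accordingly, $\Omega$ is a product of two sets. The first records $\ba_j$ and all the $j$-views. The second records the other blocks and all the remainders. We call an operator on $K^\Omega$ {\em $j$-local} if it has the form $A\otimes I$ with respect to this product.

If $i\ne j$ and $M_{ij}\ne0$, then Lemma~\ref{lem:match} gives
\[
\F_\ell^h=\langle u_i\rangle\oplus\langle u_j\rangle\oplus(\ker v_i^\top\cap\ker v_j^\top).
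\]
This decomposition refines the splittings for both $i$ and $j$. So $i$-local and $j$-local operators act on different tensor factors, and
\begin{equation}\label{eq:commute}
\text{$i$-local and $j$-local operators commute whenever $i\ne j$ and $M_{ij}\neq0$.}
\end{equation}

\medskip
{\em 2) Factoring at the leaves.}
Pair the coordinates of block $j$ with distinct entries of the $j$-view of the leaf register $y_j$. Apply Lemma~\ref{lem:factor} to each pair. After inserting identity matrices, all these factorizations follow the same alternating pattern. Their Kronecker product gives
\begin{equation}\label{eq:word}
V^{(j)}\otimes I_Y=\mu_{j,k}C_{j,k}\cdots\mu_{j,1}C_{j,1},
\end{equation}
where $k=O(1)$ does not depend on $j$. Each $\mu_{j,s}$ is monomial. Each $C_{j,s}$ is a linear combination of the translations $y_j\mapsto y_j+u_jg$, for row vectors $g\in\F_\ell^B$. All factors are $j$-local and act on the pair $(\ba_j,y_j)$ only.

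\medskip
{\em 3) Moving the translations to the root.}
For $1\le s\le D$, let $S_{j,s}$ be the linear permutation of $Y$ given by three successive steps
\begin{equation}\label{eq:shears}
y_w\leftarrow y_w+u_jv_j^\top y_{wj_s},\qquad
y_{wj_s}\leftarrow y_{wj_s}-u_jv_j^\top y_w,\qquad
y_w\leftarrow y_w+u_jv_j^\top y_{wj_s}.
\end{equation}
Each step is performed at {\em all} nodes $w$ of depth $s-1$, and each is $j$-local. Together they change the $j$-views $(\xi,\eta)$ of $w$ and $wj_s$ into $(\eta,-\xi)$.

Put $S_j=S_{j,1}\cdots S_{j,D}$. It maps the element of $Y$ with $u_jg$ at leaf $j$ and zero elsewhere to the element with $u_jg$ at the root and zero elsewhere. Hence
\begin{equation}\label{eq:conj}
C_{j,s}=S_j^{-1}C'_{j,s}S_j ,
\end{equation}
where $C'_{j,s}$ is a $j$-local linear combination of translations of the root register.

The translations of the root register form a group $\F_\ell^{hB}$ that does not depend on $j$. For fixed $s$, the first and third steps of (\ref{eq:shears}) belong to the group of maps
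\[
y_w\leftarrow y_w+\sum_{\sigma=1}^tP_\sigma y_{w\sigma}\quad\text{for all $w$ of depth $s-1$},
\]
where the matrices $P_1,\ldots,P_t\in\F_\ell^{h\times h}$ do not depend on $w$. This group is $\F_\ell^{th^2}$, and it too does not depend on $j$. The second step belongs to the analogous group of maps $y_{w\sigma}\leftarrow y_{w\sigma}+P_\sigma y_w$.

Substitute (\ref{eq:shears}) and (\ref{eq:conj}) into (\ref{eq:word}). We obtain $r$ words of a common length $O(1)$, and every letter of the $j$-th word is $j$-local. At each position, the $r$ letters are of one of two kinds.
\begin{itemize}
\item They all lie in $K[\Gamma]$, for a single group $\Gamma=\F_\ell^m$ acting on $Y$, with $m\le\max(th^2,hB)$.
\item They are the monomial factors at one position of (\ref{eq:word}).
\end{itemize}
We have $t\le2n^{1/D}$, $B\le n$ and $D\geq 2$. By Lemma~\ref{lem:perm}, each element of such a $K[\Gamma]$ therefore costs $O(\gamma)$ gates per entry, where
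\[
\gamma=h^2n^{1/D}\sqrt B .
\]

\medskip
{\em 4) Applying the words together.}
Let $T_j$ be the product of the letters of word $j$ applied so far. Put
\[
\Sigma(f_1,\ldots,f_r)=\sum_jT_jf_j,\qquad f_j\in K^{\Omega_j}.
\]
Initially $T_j=I$, and $L(\Sigma)\le|\Omega|$ by (\ref{eq:vol}). Let $A_1,\ldots,A_r$ be the next letters. We compute $\Sigma'(f_1,\ldots,f_r)=\sum_jA_jT_jf_j$ using a circuit for $\Sigma$.

Suppose first that all $A_j$ lie in $K[\Gamma]$. Write $M_{ij}=\sum_{\nu=1}^h\alpha_{i\nu}\beta_{\nu j}$ for $i,j\le r$, and put
\[
f'_j=\Big(\sum_{i\ne j}M_{ij}A_i\Big)f_j .
\]
The group $\Gamma$ acts on $Y$ only, so it preserves $\Omega_j$, and $f_j'\in K^{\Omega_j}$. By (\ref{eq:commute}) and $M_{jj}=1$,
\[
\sum_{i,j}M_{ij}A_iT_jf_j=\sum_jA_jT_jf_j+\sum_jT_jf'_j .
\]
Inserting the factorization of $M$ gives
\begin{equation}\label{eq:key}
\Sigma'(f_1,\ldots,f_r)=\sum_{\nu=1}^h\Big(\sum_i\alpha_{i\nu}A_i\Big)\Sigma(\beta_{\nu1}f_1,\ldots,\beta_{\nu r}f_r)-\Sigma(f'_1,\ldots,f'_r).
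\end{equation}
Each $\sum_i\alpha_{i\nu}A_i$ is one fixed element of $K[\Gamma]$, and costs $O(\gamma|\Omega|)$ gates. Likewise $f'_j$ costs $O(\gamma|\Omega_j|)$ gates. By (\ref{eq:vol}),
\begin{equation}\label{eq:rec}
L(\Sigma')\le(h+1)L(\Sigma)+O(h\gamma|\Omega|).
\end{equation}

Suppose next that the $A_j$ are monomial factors of (\ref{eq:word}). At this position $T_j$ is a product of complete factors of (\ref{eq:word}), so it acts on $(\ba_j,y_j)$ only. For every $i\ne j$, the operator $A_i$ thus commutes with $T_j$ and $A_j$, and preserves $K^{\Omega_j}$. Hence
\[
\Sigma'(f_1,\ldots,f_r)=\Big(\prod_iA_i\Big)\Sigma(f''_1,\ldots,f''_r),\qquad f''_j=\Big(\prod_{i\ne j}A_i^{-1}\Big)f_j .
\]
A product of monomial matrices is monomial, so $L(\Sigma')\le L(\Sigma)+2|\Omega|$.

After $O(1)$ steps we reach $T_j=V^{(j)}\otimes I_Y$. By (\ref{eq:rec}), the circuit then has at most $(h+1)^{O(1)}\gamma|\Omega|$ gates. Since $h=n^{o(1)}$ and $|\Omega|=J|\mathcal Z|$, the lemma follows. \done

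\subsection{Complexity away from the average degree}

We now find the $J$ instances inside a single input.

\begin{lemma}\label{lem:tail}
Let $1\le d\le W/2$. On vectors supported on $\{\ba\in\X:\big||\ba|-W/2\big|\ge d\}$, the matrix $V$ can be applied with
\[
N\,\frac nd\;n^{1/D+o(1)}
\]
gates, uniformly in $d$. \done
\end{lemma}

{\em Proof}: Put
\[
m=\Big\lfloor\frac{d^2}{2q^2n\ln n}\Big\rfloor,\qquad H=2^{D+4}h .
\]
If $m<H$, then $d\le n^{1/2+o(1)}$. Apply Theorem~\ref{th:kron} once for each value taken by the $q_i$. This gives $O(Nn^{1/2+1/D})$ gates, which is within the stated bound.

Now let $m\ge H$. We have $m\le n$ because $d\le qn/2$. Divide the coordinates into $m$ nonempty blocks of size at most $B=\lceil n/m\rceil$. Then
\begin{equation}\label{eq:B}
B\le\frac{2n}m=O\Big(\frac{n^2\log n}{d^2}\Big).
\end{equation}
Let $\Lambda_j$ consist of the strings on block $j$ whose digit sum differs from its average by at least $d/m$. The digits of a uniform string are independent and lie in $[0,q]$. Hoeffding's inequality \cite{Hoeffding} gives
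\begin{equation}\label{eq:hoeff}
\frac{|\Lambda_j|}{|\X_j|}\le2\exp\Big(-\frac{2(d/m)^2}{Bq^2}\Big)\le2\exp\Big(-\frac{d^2}{q^2nm}\Big)\le\frac2{n^2}.
\end{equation}

By the triangle inequality, every $\ba$ in the allowed support has $\ba_j\in\Lambda_j$ for some $j$. Assign $\ba$ to the first such $j$. This splits the input as $f=\sum_jg_j$, where $g_j$ vanishes unless $\ba_j\in\Lambda_j$.

Obtain $f_j$ from $g_j$ by applying the matrices $V_i$, one at a time, on all coordinates outside block $j$. These steps preserve the condition $\ba_j\in\Lambda_j$, so they involve at most $2N/n^2$ entries. All the $f_j$ together thus cost $O(mn\cdot N/n^2)=O(N)$ gates, and
\begin{equation}\label{eq:rest}
Vf=\sum_{j=1}^mV^{(j)}f_j .
\end{equation}

Divide the blocks into at most $2H$ collections, each of at most $m/H$ blocks. A collection of $r$ blocks covers at most $rB\le2n/H\le n/2$ coordinates. Fixing the digits on the other coordinates turns its part of (\ref{eq:rest}) into an instance of (\ref{eq:merge}). Condition (\ref{eq:thin}) holds by (\ref{eq:hoeff}).

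There are $N/|\mathcal Z|\ge2^{n/2}$ such instances, while the batch size in Lemma~\ref{lem:merge} satisfies
\[
\log_2J\le2^{D+2}h\cdot\frac{2n}H=\frac n2 .
\]
We process the instances $J$ at a time. Padding the last batch with zeros at most doubles their number. Each collection therefore costs $N\sqrt B\,n^{1/D+o(1)}$ gates. There are $n^{o(1)}$ collections. Adding their results and using (\ref{eq:B}) proves the lemma. \done

\subsection{Complexity of the graded transform and its inverse}

\begin{theorem}\label{th:fast}
({\bf Fast graded transform}). For fixed $q$ and $\eps>0$, the maps $P\mapsto(V\Pi_kP)_{k=0}^W$ and $(F_k)_{k=0}^W\mapsto\sum_k\Pi_kV^{-1}F_k$ have linear circuits over $K$ with $O(Nn^{1+\eps})$ gates. In particular, for binary functions in characteristic $2$, the graded transform and its inverse take $O(2^nn^{1+\eps})$ additions and no multiplications. \done
\end{theorem}

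{\em Proof}: Choose $D\ge2$ with $1/D<\eps$. At most two degrees $k$ satisfy $|k-W/2|<1$, and these cost $O(Nn)$ gates. For every other $k$, apply Lemma~\ref{lem:tail} to $\Pi_kP$ with $d=|k-W/2|$. The sum of $1/d$ over these $k$ is $O(\log n)$. The total is therefore $Nn^{1+1/D+o(1)}=O(Nn^{1+\eps})$.

The transpose of the second map is $P\mapsto((V^{-1})^\top\Pi_kP)_k$. This is the first map for the matrices $(V_i^{-1})^\top$. It has $O(Nn)$ rows and columns, so transposition preserves the bound. Finally, returning from the extension to the original field costs a constant factor. \done

\subsection{Complexity of convolution}

{\em Proof of Theorem~\ref{th:main}}: By Theorem~\ref{th:conv}, a product in $\mathcal A$ needs two graded transforms, $N$ products of polynomials of degree at most $W=O(n)$, and one application of $\Psi$. Theorem~\ref{th:fast} bounds the three transforms. Over any ring, a product of polynomials of degree $O(n)$ takes $O(n\log n\log\log n)$ operations \cite{CK}. Since $n\le\log_2N$, the total is $O(N(\log N)^{1+\eps})$. Lemma~\ref{lem:group} transfers this bound to group convolution, which proves (b).

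For (a), take $K=\F_2$ and $q=2$. The only constants are then $0$ and $1$. By Section~\ref{sec:tmft}, the products of all the TMFT coefficients cost $\sum_{k=0}^nO(2^k(k+1)^{1+\eps})=O(2^nn^{1+\eps})$ operations. \done

\begin{remark}
The binary case of Theorem~\ref{th:fast} is optimal up to the factor $n^\eps$. The coefficients of $z^k$ in $\hat P_\bc$, for $1\le k<|\bc|$, are distinct linear forms with at least two terms each. There are more than $(n-2)2^{n-1}$ of them, and each needs its own gate. This lower bound concerns the graded transform. It does not apply to every convolution algorithm. \done
\end{remark}

\begin{remark}
Over $\F_2$, the matrix $V$ of Section~\ref{sec:gt} maps the algebraic normal form of a Boolean function to its truth table. For $1\le d\le n/2$, Lemma~\ref{lem:tail} therefore encodes Reed--Muller codes of length $2^n$ and order at most $n/2-d$ with $O(2^nn^{1+\eps}/d)$ XOR gates. For orders up to $cn$, with $c<1/2$ fixed, this is $O(n^\eps)$ gates per code bit. \done
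\end{remark}

\section{Conclusions}

We have shown that the convolution of functions from $\F_2^n$ to a commutative ring of characteristic $2$ has circuits of size $O(2^nn^{1+\eps})$, with the spectral products included in the count. This lowers the exponent of $n$ from $3/2+\eps$ to $1+\eps$. The saving comes from identity (\ref{eq:key}), which lets transforms on many blocks share a few Fourier transforms on one register.

The proof covers Abelian groups of bounded exponent and commutative rings that contain a field. It does not cover unbounded exponents or rings such as $\mathbb Z/4\mathbb Z$. Nor does it decide whether two-modular convolution is possible with $O(2^nn)$ operations or fewer.

\appendices

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

Call a matrix of order $q_i\ell$ {\em short} if it is a product of $O(1)$ invertible factors of the two allowed forms. Inverses and bounded products of short matrices are short. It suffices to find one short matrix $I+c\,e_2e_1^\top$ with $c\neq0$. Conjugation by monomial matrices then gives every elementary matrix, and Gaussian elimination gives $V_i\otimes I_\ell$.

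Let $U$ be the $\ell\times\ell$ all-one matrix. The circulant $I+\lambda U$ is invertible when $1+\ell\lambda\ne0$. Choose $\lambda\in K$ so that $\lambda$, $1+\ell\lambda$ and $1+(\ell-1)\lambda$ are nonzero. Then choose $\mu\notin\{0,-1,\lambda,-1/\ell\}$ so that
\[
\delta=-\frac{\mu\,(1+(\ell-1)\lambda)}{\lambda(1+\mu)}\ne1 .
\]
The last condition excludes at most one further value, since $\delta$ is an injective function of $\mu$. Both choices are possible because $|K|\ge16$. Note that $\delta\ne0$.

Let $(\delta_1,\ldots,\delta_\ell)=(\delta,1,\ldots,1)$, and consider the invertible matrix
\[
T=(I+\mu U)\,\mathrm{diag}(\delta_1,\ldots,\delta_\ell)\,(I+\lambda U).
\]
For $a\ne b$, we have $T_{ab}=\lambda\delta_a+\mu\delta_b+\lambda\mu(\delta+\ell-1)$. By the choice of $\delta$, for all $a>1$,
\[
T_{1a}=0,\qquad T_{a1}=(\lambda-\mu)(1-\delta)\ne0 .
\]
In particular $T_{11}\ne0$. The matrix $\tilde T=I_{q_i}\otimes T$ is short. With $w=e_2+\cdots+e_\ell$, it satisfies
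\[
\tilde Te_1=T_{11}e_1+T_{21}w,\qquad e_1^\top\tilde T^{-1}=T_{11}^{-1}e_1^\top .
\]

Fix $\theta\in K\setminus\{0,1\}$, and let $\Theta_a=I+(\theta-1)e_ae_a^\top$, which is monomial. Then
\[
S=\Theta_1^{-1}\tilde T\Theta_1\tilde T^{-1}=I+c\,we_1^\top,\qquad c=(\theta-1)T_{21}/T_{11}\ne0 .
\]
Hence $\Theta_2S\Theta_2^{-1}S^{-1}=I+c(\theta-1)e_2e_1^\top$ is short, as required. \done

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

The construction follows \cite{FW,BBR,Alon,Grolmusz}. Label $1,\ldots,n$ by distinct binary words of length $m=\lceil\log_2n\rceil$. Let $\delta_{ij}$ be the Hamming distance between the labels of $i$ and $j$.

The number $\binom{\delta_{ij}}s$ counts the sets of $s$ positions on all of which the two labels differ. For one such set, the indicator matrix has at most $2^s$ distinct rows. Hence the matrix with entries $\binom{\delta_{ij}}s$ has rank at most $(2m)^s$ over every field. Any linear combination of these matrices with $s\le3\sqrt m$ has rank at most
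\[
h=\sum_{0\le s\le3\sqrt m}(2m)^s=n^{o(1)} .
\]

Let $Q$ be a power of $\ell$ with $\sqrt m\le Q\le3\sqrt m$. For an integer $x\ge0$, put
\[
\chi(x)=\sum_{s<Q}(-1)^s\binom xs\in\F_\ell .
\]
This is the coefficient of $z^{Q-1}$ in the series $(1-z)^{x-1}$. Since $(1-z)^Q=1-z^Q$ over $\F_\ell$, it depends only on $x$ modulo $Q$. It equals $1$ for $x=0$ and vanishes for $1\le x<Q$. Thus $\chi(x)$ is the indicator of $Q\mid x$. The matrix $(\chi(\delta_{ij}))$ has rank at most $h$, so we can write $\chi(\delta_{ij})=v_i^\top u_j$ with $u_j,v_i\in\F_\ell^h$.

Next let $k=\lfloor m/Q\rfloor\le\sqrt m$, and put
\[
\phi(x)=\prod_{s=1}^k\Big(1-\frac x{sQ}\Big)=(-1)^k\binom{x/Q-1}k .
\]
For an integer $x$ and a prime $p\ne\ell$, the number $x/Q-1$ is a $p$-adic integer, and so is its binomial coefficient. Hence $\phi$ maps $\mathbb Z$ into $\mathbb Z[1/\ell]$. By Newton's interpolation formula, $\phi(x)$ is a combination of $\binom x0,\ldots,\binom xk$ with coefficients in $\mathbb Z[1/\ell]$.

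As $\ell$ is invertible in $K$, we may define $M_{ij}$ to be the image of $\phi(\delta_{ij})$ in $K$. Then $M$ has rank at most $h$. Property 1 follows from $\chi(0)=1$ and $\phi(0)=1$. If $i\ne j$ and $Q$ divides $\delta_{ij}$, then $\delta_{ij}$ is a root of $\phi$. So for $i\ne j$, the condition $M_{ij}\ne0$ forces $\chi(\delta_{ij})=\chi(\delta_{ji})=0$. This is property 2. \done

\end{document}
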